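# Identifying Instrument-Guided Treatment Representations by Exchanging Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable regression on a learned treatment representation requires the representation to retain what the instrument moves. Lin, Lan and Syrgkanis showed that a constrained auto-encoder recovers this part of a non-linearly mixed treatment, up to an invertible linear map. We give a short proof of their theorem under the same assumptions. We add an independent copy of the true residual to the learned representation, and an independent copy of the learned residual to the true representation. One application of bounded completeness to these two sums shows that the excess loss of any feasible encoder equals its mean squared identification error. The proof uses no Jacobians and no auxiliary lemmas.

## 1 Introduction

A high-dimensional treatment $X$ usually has to be compressed before instrumental variable (IV) regression can be run on it. The compression should preserve the latent component $D=AZ+U$ through which the instrument $Z$ acts. Lin, Lan and Syrgkanis [1] learn a representation $\tilde D=\tilde AZ+\tilde U$ whose residual $\tilde U$ is independent of $Z$ and as small as possible. Their main result, the non-linear identification theorem [1, Theorem 4.5], says that $\tilde D=PD$ for an invertible matrix $P$.

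The difficulty is that the instrument is only assumed to be *boundedly* complete, while the function to be identified, $\mathbb E[\tilde D\mid D=d]$, may be unbounded. The proof in [1] therefore differentiates under the expectation, applies completeness to a Jacobian, integrates back, and determines the constant of integration. It then needs a cross-moment calculation and a row-span lemma to invert $P$, and a conditional independence lemma to decompose the loss.

We replace these steps with one observation. After checking that $\tilde A=PA$, we take an independent copy $(U',\tilde U')$ of the residuals and form

$$\tilde D+PU'\qquad\text{and}\qquad PD+\tilde U'.$$

Each sum consists of $\tilde AZ$ and one residual of each kind, so the two have the same law given $Z$. Probabilities are bounded, so bounded completeness applies directly, and the two also have the same law given $D$. Subtracting $PD$ and taking second moments gives the decomposition of the loss. The whole proof is in Appendix B.

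The closest earlier proof is that of [1], from which we keep the final comparison with the true encoder. Saengkyongam et al. [2] had proved affine identification in a related model with no nuisance component. Our distributional identity is a relative of the convolution theorems of Boll [3] and Hájek [4], and especially of the version for boundedly complete families due to Janssen and Ostrovski [5]. The proof invokes none of these results. Appendix A discusses the connections.

## 2 Problem Statement: Identifying the Instrument-Driven Component

**Structural Equation Model.** We use the model of [1]. The instrument $Z\in\mathbb R^k$ and the treatment $X\in\mathbb R^m$ are observed, and

$$D=AZ+U,\qquad X=f(D,V).\tag{1}$$

The vectors $D,U\in\mathbb R^r$ and $V\in\mathbb R^s$ are latent, and $U$ and $V$ have mean zero. All maps are Borel measurable. We write $A^+$ for the Moore–Penrose inverse and $\overset{d}{=}$ for equality in law.

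**Assumption 2.1 (Invertible Encoding).** The map $f$ is one-to-one. Its inverse on its image is denoted $e=(e_D,e_V)$.

**Assumption 2.2 (Full Rank).** The $r\times k$ matrix $A$ has rank $r$, and $\mathbb E[ZZ^\top]\succ0$.

**Learning the Representation.** A candidate consists of an encoder $\tilde e=(\tilde e_D,\tilde e_V)$ on $\mathbb R^m$, a decoder $\tilde f$, and an $r\times k$ matrix $\tilde A$. Put

$$(\tilde D,\tilde V)=\tilde e(X),\qquad \tilde U=\tilde D-\tilde AZ.$$

We call the triple $(\tilde e,\tilde f,\tilde A)$ *feasible* if it meets the constraints of [1]:

- $\tilde f(\tilde e(X))=X$;
- $\tilde e$ is differentiable and its derivatives are uniformly bounded;
- $\tilde A$ has rank $r$;
- $\tilde U$ is independent of $Z$ and has mean zero.

Its *loss* is

$$\mathbb E\|\tilde e_D(X)-\tilde AZ\|^2=\mathbb E\|\tilde U\|^2.\tag{2}$$

A minimizer is understood to have finite loss.

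## 3 The Excess Loss: The Linear Setting

A linear example shows what to expect. Let $Z,U,V$ be independent and square integrable, and suppose that $\tilde D=PD+QV$ and $\tilde A=PA$. The residual $\tilde U=PU+QV$ is independent of $Z$ for every $Q$, so the constraints allow $V$ to leak into $\tilde D$. The loss penalizes the leak:

$$\mathbb E\|\tilde U\|^2=\mathbb E\|PU\|^2+\mathbb E\|QV\|^2.$$

The next section states the same formula for every feasible non-linear encoder, with $\tilde D-PD$ in place of $QV$.

## 4 The Excess Loss: The Non-Linear Setting

The remaining assumptions are also those of [1].

**Assumption 4.1 (Joint Independence).** The vectors $Z,U,V$ are mutually independent.

**Assumption 4.2 (Smooth Mixing).** The derivatives of $f$ exist and are uniformly bounded.

**Assumption 4.3 (Open Support).** The instrument is centered and has open support in $\mathbb R^k$.

From Assumption 4.3 we use only that the support contains an open ball.

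**Assumption 4.4 (Bounded Completeness).** If $\psi$ is bounded and $\mathbb E[\psi(D)\mid Z]=0$ almost surely, then $\psi(D)=0$ almost surely.

**Theorem 4.5.** *Let model (1) satisfy Assumptions 2.1, 2.2 and 4.1–4.4. For every feasible triple, the matrix $P=\tilde AA^+$ is invertible, $\tilde A=PA$, and*

$$\mathbb E\|\tilde U\|^2=\mathbb E\|PU\|^2+\mathbb E\|\tilde D-PD\|^2.\tag{3}$$

*Moreover, $\tilde D=PD$ and $\tilde U=PU$ almost surely in each of the following cases.*

*(a) The triple minimizes (2) over all feasible triples.*

*(b) The triple minimizes (2) over feasible triples with the same matrix $\tilde A$, and the true encoder $e$ extends to a differentiable map with uniformly bounded derivatives.*

**Remark 4.6.** Case (a) is [1, Theorem 4.5] as stated. That formulation leaves the scale of $\tilde A$ free, and our proof shows that it has a minimizer only when $U=0$.

Case (b) is the non-degenerate form that the argument in [1] addresses: that argument holds $\tilde A$ fixed and treats the rescaled true encoder as feasible. It covers any normalization of $\tilde A$, such as $\tilde A\tilde A^\top=I$. The condition on $e$ is implicit in [1], and Appendix B.2 shows that (b) fails without it.

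Identification leads to the improvement guarantee of [1, Theorem 4.8], which we include for completeness. Let

$$Y=h(D)+\eta(U,V,\epsilon),$$

where $\epsilon$ is independent of $(Z,U,V)$, the term $\eta(U,V,\epsilon)$ has mean zero, and $h(D)$ and $\nabla h(D)$ are integrable. When $\tilde D=PD$, the function $\tilde h=h\circ P^{-1}$ solves $\mathbb E[Y-\tilde h(\tilde D)\mid Z]=0$. As in [1], we take this to be the solution returned by the IV step. Suppose $\tilde\theta=\mathbb E[\nabla\tilde h(\tilde D)]$ is non-zero, put $u=\tilde\theta/\|\tilde\theta\|$, and define

$$X_{\alpha u}=\tilde f(\tilde D+\alpha u,\tilde V),\qquad Y_{\alpha u}=h(e_D(X_{\alpha u}))+\eta(U,e_V(X_{\alpha u}),\epsilon).$$

**Corollary 4.7.** *In either case of Theorem 4.5, suppose also that $Z,\tilde U,\tilde V$ are mutually independent, that $\tilde f\circ\tilde e$ is the identity on the image of $f$, that $D$ has support $\mathbb R^r$, and that $h$ has bounded second derivatives. Then*

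$$\mathbb E[Y_{\alpha u}-Y]=\alpha\,\big\|(P^{-1})^\top\mathbb E[\nabla h(D)]\big\|+O(\alpha^2).$$

## References

[1] S. Lin, H. Lan and V. Syrgkanis. Learning treatment representations for downstream instrumental variable regression. arXiv:2506.02200, 2025. Also presented at ICML 2026. All statement numbers and comparisons here refer to the arXiv text.

[2] S. Saengkyongam, E. Rosenfeld, P. Ravikumar, N. Pfister and J. Peters. Identifying representations for intervention extrapolation. ICLR, 2024. arXiv:2310.04295.

[3] C. H. Boll. *Comparison of Experiments in the Infinite Case.* PhD thesis, Stanford University, 1955.

[4] J. Hájek. A characterization of limiting distributions of regular estimates. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 14:323–330, 1970.

[5] A. Janssen and V. Ostrovski. The convolution theorem of Hájek and Le Cam – revisited. arXiv:1309.4984, 2013.

[6] R. Larsen. *An Introduction to the Theory of Multipliers.* Springer, 1971.

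[7] Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461, 2026.

## A Further Related Work

**Affine Identification.** Saengkyongam et al. [2] work with the mean restriction $\mathbb E[\tilde U\mid Z]=0$. The theorem of [1] imposes full independence of $\tilde U$ and $Z$, but its proof uses only the mean restriction. Our simplification comes from using the full constraint. It also avoids passing from an almost surely constant Jacobian to an affine function, a step that needs further justification when the support of $D$ is disconnected.

Independent residuals are also used in [7, Proposition 7], which shows through the Mazur–Ulam theorem that a homeomorphism of the latent space is affine. That result assumes full support and a weakly differentiable noise density.

**Convolution Theorems.** If $Z$ is viewed as a parameter, then $\tilde D$ is a randomized estimator of $\tilde AZ$ whose error law does not depend on the parameter. Convolution theorems [3, 4] express such an error as the error of the natural estimator plus independent noise. Equation (5) below has this form.

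Janssen and Ostrovski [5, Theorem 12] derive such a result from bounded completeness and Basu's theorem. They shift the parameter, and so require a boundedly complete subfamily $\Theta_1$ with $\Theta_1+\Theta_1$ inside the parameter set. We add noise to the estimator instead, which needs no such condition. Exchanging the factors of a convolution is itself a classical device, familiar from the multiplier identity $(Tg_1)*g_2=g_1*(Tg_2)$; see [6].

## B Proof of Non-linear Identification

*Proof of Theorem 4.5.* Fix a feasible triple and put $q=\tilde e_D\circ f$. Then $\tilde D=q(D,V)$, and $q$ is Lipschitz.

**Step 1: the matrix $P$.** Conditioning on $Z=z$ in $q(AZ+U,V)=\tilde AZ+\tilde U$ gives

$$\mathbb E[q(Az+U,V)]=\tilde Az$$

for almost every $z$ under the law of $Z$. Since $q$ is Lipschitz, the left side is finite and continuous for all $z$. The equality therefore holds throughout a ball in the support of $Z$.

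The left side depends on $z$ only through $Az$, so $Aw=0$ implies $\tilde Aw=0$. As $A(I-A^+A)=0$, we get $\tilde A=\tilde AA^+A=PA$. The $r\times r$ matrix $P$ is invertible because $PA$ has rank $r$.

**Step 2: exchanging the residuals.** Let $(U',\tilde U')$ be a copy of $(U,\tilde U)$ that is independent of $(Z,U,V)$. Set

$$
\begin{aligned}
S&=\tilde D+PU'=\tilde AZ+\tilde U+PU',\\
T&=PD+\tilde U'=\tilde AZ+\tilde U'+PU.
\end{aligned}
$$

The triples $(Z,\tilde U,U')$ and $(Z,\tilde U',U)$ each have independent components, with matching marginals. Hence $S$ and $T$ have the same law given $Z$.

For a Borel set $B$, define the bounded function

$$\psi(d)=\Pr\big(q(d,V)+PU'\in B\big)-\Pr\big(Pd+\tilde U'\in B\big).$$

Since $(V,U',\tilde U')$ is independent of $(Z,D)$,

$$\psi(D)=\Pr(S\in B\mid Z,D)-\Pr(T\in B\mid Z,D).$$

Thus $\mathbb E[\psi(D)\mid Z]=0$, and bounded completeness gives $\psi(D)=0$ almost surely. Integrating over $\{D\in C\}$ gives $\Pr(D\in C,\,S\in B)=\Pr(D\in C,\,T\in B)$ for all Borel $B$ and $C$. That is,

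$$(D,S)\overset{d}{=}(D,T).\tag{4}$$

In particular $S-PD\overset{d}{=}T-PD$, which reads

$$(\tilde D-PD)+PU'\overset{d}{=}\tilde U.\tag{5}$$

The summands $\tilde D-PD=\tilde U-PU$ and $PU'$ are independent and have mean zero. Taking expected squared norms in (5) gives (3), as an identity in $[0,\infty]$.

**Step 3: optimality.** In both cases the loss is at most $\mathbb E\|PU\|^2$.

- In case (a), the encoder $(\tilde e_D/2,\tilde e_V)$, the decoder $(d,v)\mapsto\tilde f(2d,v)$ and the matrix $\tilde A/2$ are feasible and have a quarter of the loss. So the minimal loss is zero.
- In case (b), the encoder $(Pe_D,e_V)$, the decoder $(d,v)\mapsto f(P^{-1}d,v)$ and the matrix $\tilde A=PA$ are feasible and have residual $PU$.

Since the loss is finite, (3) forces $\tilde D=PD$ almost surely. Then $\tilde U=PD-PAZ=PU$. ∎

### B.1 Proof of Positive Improvement

*Proof of Corollary 4.7.* This is a condensed form of the argument in [1]. By Theorem 4.5, $\tilde e(f(D,V))=(PD,\tilde V)$ and $U=P^{-1}\tilde U$. Hence each of $V$ and $\tilde V$ is independent of $(Z,U,\epsilon)$.

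Conditioning on $D=d$ gives $\tilde e(f(d,V))\overset{d}{=}(Pd,\tilde V)$ for almost every $d$ under the law of $D$. Both laws are weakly continuous in $d$, and $D$ has full support, so this holds for every $d$. Applying $\tilde f$ gives

$$f(d,V)\overset{d}{=}\tilde f(Pd,\tilde V)\qquad\text{for all }d\in\mathbb R^r.$$

Use this at $d=D+\alpha P^{-1}u$, conditionally on $(Z,U,\epsilon)$. It yields

$$Y_{\alpha u}\overset{d}{=}h(D+\alpha P^{-1}u)+\eta(U,V,\epsilon).$$

Since $\tilde\theta=(P^{-1})^\top\mathbb E[\nabla h(D)]$, Taylor's theorem gives

$$\mathbb E[Y_{\alpha u}-Y]=\alpha\,\tilde\theta^\top u+O(\alpha^2)=\alpha\|\tilde\theta\|+O(\alpha^2).\qquad ∎$$

### B.2 The Condition on the True Encoder

The following example supports Remark 4.6 and is not used in the proofs above. Let $Z$ and $U$ be standard normal and $V$ a fair random sign, all independent. Take $A=1$ and

$$f(d,v)=\big(d+v,\ \exp(-(d+v)^2)\tanh v\big).$$

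Assumptions 2.1, 2.2 and 4.1–4.4 hold, the last by completeness of the normal location family.

Consider any feasible triple with $\tilde A=1$. By (4), given $D$, the error $\tilde D-D$ has mean zero and a second moment that does not depend on $D$. By continuity, $q(d,\pm1)=d\pm c$ for a constant $c$. Equivalently,

$$\tilde e_D\big(x,\ \pm\exp(-x^2)\tanh1\big)=x\pm(c-1)\qquad\text{for all }x.$$

The distance between the two arguments tends to zero as $x\to\infty$, and $\tilde e_D$ is Lipschitz, so $c=1$. Thus every feasible triple with $\tilde A=1$ has $\tilde D=D+V$.

The identity encoder and decoder give one such triple. It therefore minimizes the loss for $\tilde A=1$, although $\tilde D\ne PD$.
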